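# Beyond the Mask: Graphon Neural Tangent Kernels of Networks Pruned with Their Own Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A network pruned at initialisation normally keeps the weights from which its mask was computed. The Graphon Neural Tangent Kernel (NTK) theorem of Pham et al. instead assumes independent Gaussian weights whose variances follow a graphon, and it gives no rate. We strengthen this theorem in two ways. First, we prove a finite-width version for arbitrary masks, arbitrary widths and independent symmetric sub-Gaussian weights. Up to logarithms, the error is $n^{-1/2}+\delta^{1/2}$, where $n$ is the smallest width and $\delta$ is the cut distance to the limit. Both exponents are optimal for ReLU. The theorem also yields the kernels of Magnitude Pruning and SynFlow with their original weights. Second, we determine the infinite-width NTK of a deep network pruned by SNIP, whose mask depends on the signs of the weights. This limit contains new correlation terms, and we prove that no formula in the masks and weight magnitudes can cover both SNIP and its sign-randomised copy.

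## 1 Introduction

Pruning at Initialisation (PaI) scores the weights of a dense random network, deletes those with low scores, and trains the survivors [6, 7]. The neural tangent kernel [4, 5] of the resulting subnetwork determines its linearised training dynamics, so it is a natural basis for comparing pruning methods.

Pham, Ta, Jacobs, Burkholz and Tran-Thanh [1] proposed to compute this kernel from the graphon limits of the masks. Their Theorem 1 gives the limiting NTK of a network with independent Gaussian weights whose variances are sampled from graphons. They use it to interpret the behaviour of Random Pruning, SNIP and SynFlow.

An actual pruned network differs from that model in three respects. Its mask is binary and approaches the graphon only in cut distance. Its deleted weights are frozen. Most importantly, its surviving weights were selected because of their values. We account for all three differences, for each of these three methods. Our contributions are as follows.

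- We prove a **non-asymptotic Graphon NTK theorem** with optimal exponents in width and cut distance (Theorem 1). It requires neither regularity of the graphons nor a gradient independence assumption.
- We obtain the kernel for **every mask computed from weight magnitudes** (Corollary 1). Random and Magnitude Pruning share a mask graphon, yet their kernels differ by a factor exponential in depth.
- We derive the **exact limiting NTK of SNIP** with its original weights, at any fixed depth and batch size (Theorem 2). In a small example it is more than twice the kernel predicted from the masks and magnitudes (Corollary 2).

Sections 2 and 3 review earlier work and fix notation. Sections 4 and 5 state the results, and Sections 6 and 7 discuss them. All proofs are in the appendices.

## 2 Related work

**Neural network pruning.** Yang and Wang [3] bound the NTK of ReLU networks with i.i.d. masks independent of the weights. At fixed depth and density, their error is of order $n^{-1/4}$ up to logarithms. Hayou et al. [8] study magnitude and sensitivity pruning through mean-field approximations. Koyuncu [9] finds the limiting forward covariances under magnitude pruning, where the retained second moment used in Section 4.3 already appears.

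**Graphons and graph limits.** Graphons originate in dense graph limit theory [19], and [1] is the closest predecessor of this paper. Pham, Ta and Tran-Thanh [2] subsequently proved convergence of masks under a factorised saliency model and applied the kernel of [1] to generalisation. Corollary 2 shows that convergence of masks does not determine the kernel of the pruned network. To our knowledge, the NTK of a deep SNIP network with its own weights has not been identified before.

**Neural tangent kernels and infinite-width limits.** Tensor programs give rigorous NTK limits for dense networks [10, 11]. Related results treat message passing with variance profiles [12] and quantitative Gaussian approximation of the forward pass [13, 14].

Our proofs borrow the layer recursion of [4], the Wasserstein viewpoint of [13], and Gaussian conditioning [15, 16, 10]. Linearisation of an entrywise transform of a spiked matrix is known when the spike is independent of the noise [17, 18]. Lemma 3 is a uniform version in which both the spike and the thresholds may depend on the noise.

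## 3 Preliminaries

### 3.1 Neural tangent kernel

Fix a depth $L$ and a finite input set $\mathcal X\subset\mathbb R^d$. The widths are $n_0=d,n_1,\dots,n_L,n_{L+1}=1$, and $n=\min_{1\le l\le L}n_l\ge3$. The network is
$$h^{(0)}=x,\qquad z^{(l)}=n_{l-1}^{-1/2}W^{(l)}h^{(l-1)},\qquad h^{(l)}=\sigma(z^{(l)}),\qquad f=z^{(L+1)}.$$
The activation $\sigma$ is Lipschitz and non-constant. Gradients are computed by the chain rule with a fixed bounded Borel version of $\sigma'$. For ReLU, $\sigma'(0)=0$.

If masks $M^{(l)}$ specify the trainable entries, the NTK is
$$\Theta_n(x,x')=\sum_{l=1}^{L+1}\sum_{i,j}M^{(l)}_{ij}\,\frac{\partial f(x)}{\partial W^{(l)}_{ij}}\,\frac{\partial f(x')}{\partial W^{(l)}_{ij}}.$$

We write $\odot$ for the entrywise product and $\|\cdot\|$ for the operator norm. A quantity is $\tilde O(a_n)$ if, for some $C$, its size is at most $a_n(\log n)^C$ with probability tending to one, simultaneously for all neuron indices.

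### 3.2 Graphons and cut distance

Let $\Omega_0=\{1,\dots,d\}$, let $\Omega_1=\dots=\Omega_L=[0,1]$, and let $\Omega_{L+1}$ be a point. Each carries its uniform probability measure. A graphon for layer $l$ is a bounded nonnegative measurable function on $\Omega_l\times\Omega_{l-1}$. The cut norm is $\|U\|_\square=\sup_{S,T}|\int_{S\times T}U|$.

A *labelling* partitions each hidden $\Omega_l$ into $n_l$ sets of equal measure, one for each neuron. It turns matrices into step functions. Our bounds hold for every labelling and can therefore be minimised over labellings.

The two matrices adjacent to a layer use the same partition, and this is necessary. If one matrix feeds half of a ReLU layer and the next reads only the other half, the kernel vanishes. Separate relabellings would hide this.

## 4 Neural tangent kernel with graphon structure

### 4.1 Network structure and setup

Fix $K\ge1$ and arrays with $V^{(l)}_{ij}\in[0,K]$ and $M^{(l)}_{ij}\in[0,1]$. Let
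$$W^{(l)}_{ij}=\sqrt{V^{(l)}_{ij}}\;\omega^{(l)}_{ij}.$$
The noise variables $\omega^{(l)}_{ij}$ are independent, symmetric and sub-Gaussian with variance one, and have a common law within each layer. A binary mask applied to fresh weights is the case $V=M$.

The limit uses *variance graphons* $\mathcal V^{(l)}\le K$ and *mask graphons* $\mathcal W^{(l)}\le1$. We define $\mathcal X\times\mathcal X$ matrices recursively. Start from $\Sigma^{(0)}(j)=(x_jx'_j)_{x,x'}$ and $T^{(0)}=\dot\Sigma^{(0)}=0$, and set
$$
\begin{aligned}
\Lambda^{(l)}(u)&=\int\mathcal V^{(l)}(u,u')\,\Sigma^{(l-1)}(u')\,du',\\
T^{(l)}(u)&=\int\Big[\mathcal W^{(l)}(u,u')\,\Sigma^{(l-1)}(u')+\mathcal V^{(l)}(u,u')\,\big(\dot\Sigma^{(l-1)}\odot T^{(l-1)}\big)(u')\Big]du',\\
\Sigma^{(l)}(u)&=\mathbb E\,\sigma(\zeta)\sigma(\zeta)^\top,\qquad \dot\Sigma^{(l)}(u)=\mathbb E\,\sigma'(\zeta)\sigma'(\zeta)^\top .
\end{aligned}\tag{1}
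$$
Here $\zeta\sim\mathcal N(0,\Lambda^{(l)}(u))$ for $l\ge2$. Since $d$ is fixed, the first layer keeps its exact law,
$$\zeta_x=d^{-1/2}\sum_j\sqrt{\mathcal V^{(1)}(u,j)}\;\omega^{(1)}_{1j}x_j.$$
Finally, put $\Theta[\mathcal V,\mathcal W]=T^{(L+1)}$.

### 4.2 Graphon neural tangent kernel at finite width

Write $\delta_V=\sum_l\|V^{(l)}-\mathcal V^{(l)}\|_\square$ and $\delta_M=\sum_l\|M^{(l)}-\mathcal W^{(l)}\|_\square$.

**Theorem 1 (Finite-width Graphon NTK).** *Assume that the first-layer noise is Gaussian or that $\mathcal V^{(1)}=V^{(1)}$.*

*(a) Suppose either that $\sigma'$ is Lipschitz and $\kappa=1$, or that $\sigma$ is ReLU and $\mathcal W^{(l)}\le\kappa^2\mathcal V^{(l)}$ for all $l$, with $\kappa\ge1$. Then, for all $k\ge2$ and $x,x'\in\mathcal X$,*
$$\big\|\Theta_n(x,x')-\Theta[\mathcal V,\mathcal W](x,x')\big\|_{L^k}\le C(kK)^C\left(\kappa\frac{(\log n)^C}{\sqrt n}+\kappa\sqrt{\delta_V}+\delta_M\right).$$
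*The constant $C$ depends only on $L,\mathcal X,\sigma$ and the noise laws.*

*(b) Neither exponent $1/2$ can be increased, even for ReLU networks with binary masks and Gaussian weights.*

*(c) Let $\sigma$ be any Lipschitz activation and let all noise be Gaussian. Fix $K,\mathcal V,\mathcal W$. Suppose that each $\mathcal W^{(l)}$ vanishes wherever $\mathcal V^{(l)}$ does, or that all hidden variances $\Lambda^{(l)}(u)_{xx}$ are positive almost everywhere. Then $\Theta_n\to\Theta[\mathcal V,\mathcal W]$ in probability as $n\to\infty$ and $\delta_V,\delta_M\to0$.*

**Remark 1.** Take Gaussian noise, $\mathcal W^{(l)}\equiv1$ for $l\le L$, and $\mathcal W^{(L+1)}=0$. Unrolling (1) then gives the formula in Theorem 1 of [1], with $\mathcal V$ as its graphon. That formula therefore treats deleted entries as trainable. Freezing them, with fresh weights, gives $\Theta[\mathcal W,\mathcal W]$.

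**Remark 2.** The step functions of the network are admissible graphons. Thus, under (a), any binary mask applied to fresh weights satisfies $\Theta_n=\Theta[M,M]+\tilde O(n^{-1/2})$, whether or not the masks converge.

Theorem 1 is proved in Appendix A.

### 4.3 Graphon neural tangent kernel of Magnitude Pruning and SynFlow

Allowing non-Gaussian noise lets us condition on the magnitudes and use the signs as the noise.

**Corollary 1.** *Let the dense weights $W$ be i.i.d. standard Gaussian, with widths at most polynomial in $n$. Suppose that, given $|W|$ and the binary masks $M$, the signs of the weights are independent and uniform. Then the network with weights $M\odot W$ satisfies*
$$\Theta_n=\Theta[M\odot W\odot W,\;M]+\begin{cases}\tilde O(n^{-1/2})&\text{if }\sigma'\text{ is Lipschitz},\\ \tilde O(n^{-1/4})&\text{if }\sigma\text{ is ReLU}.\end{cases}$$

The hypothesis holds for Magnitude Pruning and for SynFlow with any number of rounds, because their scores depend only on $|W|$.

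For an example, take a ReLU network of equal widths and prune layers $2,\dots,L$ to density $\rho$. Let $\Theta_l$ be the contribution of layer $l$ to the dense limiting NTK. For $\gamma\sim\mathcal N(0,1)$, choose $t$ with $\mathbb P(|\gamma|>t)=\rho$ and put $v_\rho=\mathbb E\gamma^2\mathbf 1\{|\gamma|>t\}$. Random Pruning and pruning at magnitude $t$ have the respective limits
$$\rho^{L-1}\sum_{l=1}^{L+1}\Theta_l\qquad\text{and}\qquad v_\rho^{L-1}(\Theta_1+\Theta_{L+1})+\rho\,v_\rho^{L-2}\sum_{l=2}^L\Theta_l.\tag{2}$$
Both methods have mask graphon $\rho$. On the diagonal, the second kernel exceeds the first by a factor of at least $(v_\rho/\rho)^{L-2}$. At 90% sparsity this is about $4.39^{L-2}$.

## 5 Neural tangent kernel of SNIP

SNIP scores depend on the signs of the weights through the forward and backward passes, so Corollary 1 does not apply.

### 5.1 Network structure and setup

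Let $L\ge2$, let all hidden widths equal $n$, and let the dense weights be i.i.d. standard Gaussian. We assume the following.

- The activation is ReLU or a non-affine Lipschitz $C^1$ function.
- The points of $\mathcal X$ are nonzero and pairwise non-parallel. The pruning batch consists of distinct points $x_1,\dots,x_B\in\mathcal X$.
- The loss is $\sum_a\ell_a(f(x_a))$, with $\ell_a\in C^2$ and $\ell_a''>0$. This includes the squared and logistic losses.

Evaluated on the batch, each neuron of the dense network has signals in $\mathbb R^B$:
$$z^{(l)}_i,\qquad h_i^{(l)},\qquad p^{(l)}_i=\sqrt n\,\partial f/\partial h^{(l)}_i,\qquad g^{(l)}_i=\sigma'(z^{(l)}_i)\odot p^{(l)}_i.$$
Put $r_n=(\ell_a'(f(x_a)))_{a\le B}$. Up to a common factor, the SNIP score is
$$|W^{(l)}_{ij}|\,\big|\langle r_n,\,g^{(l)}_i\odot h^{(l-1)}_j\rangle\big|.$$

We prune layers $2,\dots,L$ jointly to density $\rho$ and leave the input and output layers dense. Precisely, an entry survives if its score exceeds $\tau_n$, the $(\lfloor\rho(L-1)n^2\rfloor+1)$-th largest score. Survivors keep their values. Tildes denote signals of the pruned network, which lie in $\mathbb R^{\mathcal X}$, and $\Theta_n$ denotes its NTK.

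### 5.2 The limiting kernel

Symbols without a neuron index denote limiting random vectors, independent between layers. In each layer,
$$h=\sigma(z),\qquad g=\sigma'(z)\odot p,\qquad\tilde h=\sigma(\tilde z),\qquad\tilde g=\sigma'(\tilde z)\odot\tilde p.$$

**Dense signals.** Let $\tilde z^{(1)}=(\langle\xi,x\rangle/\sqrt d)_{x\in\mathcal X}$ with $\xi\sim\mathcal N(0,I_d)$, and let $z^{(1)}$ be its restriction to the batch. Let $p^{(L)}=w\mathbf 1$ with $w\sim\mathcal N(0,1)$. For $l\ge2$, set
$$z^{(l)}\sim\mathcal N(0,\Lambda^{(l)}),\quad\Lambda^{(l)}=\mathbb E\,h^{(l-1)}h^{(l-1)\top},\qquad p^{(l-1)}\sim\mathcal N(0,Q^{(l)}),\quad Q^{(l)}=\mathbb E\,g^{(l)}g^{(l)\top}.$$
The vectors $p^{(l)}$ are independent of $\xi$ and of the $z^{(l)}$.

**Graphons.** Assume
$$0<\rho<\rho_*:=\frac1{L-1}\sum_{l=2}^L\mathbb P\big(\sigma'(z^{(l)})\odot h^{(l-1)}\ne0\big).$$
This says that only nonzero scores are retained. For tanh $\rho_*=1$, and for ReLU $\rho_*\ge1/4$.

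Let $\mathcal R$ be the set of $r\in\mathbb R^B$ with nonzero coordinates for which the average over $l$ of $\mathbb P(\langle r,g^{(l)}\odot h^{(l-1)}\rangle\ne0)$ exceeds $\rho$. It is open by Fatou's lemma and has full Lebesgue measure by Fubini's theorem. For $r\in\mathcal R$, define
$$m(t)=\mathbb P(|\gamma|t>1),\qquad v(t)=\mathbb E\gamma^2\mathbf 1\{|\gamma|t>1\}.$$
Write $m(g,h)$ and $v(g,h)$ for their values at $t=|\langle r,g\odot h\rangle|/\tau$. Here $\tau>0$ is the unique number for which the average over $l$ of $\mathbb E\,m(g^{(l)},h^{(l-1)})$ equals $\rho$.

**Pruned forward pass.** For $l=2,\dots,L$ and fixed $g$, let
$$S^{(l)}(g)=\mathbb E\big[v(g,h)\tilde h\tilde h^\top\big],\qquad\alpha^{(l)}(g)=\mathbb E\big[v(g,h)\tilde hh^\top\big](\Lambda^{(l)})^{-1},$$
with expectations over layer $l-1$. Given $(z^{(l)},p^{(l)})$, evaluate these at $g^{(l)}$ and draw
$$\tilde z^{(l)}\sim\mathcal N\big(\alpha z^{(l)},\;S-\alpha\Lambda^{(l)}\alpha^\top\big).\tag{3}$$

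**Pruned backward pass.** Set $\tilde p^{(L)}=w\mathbf 1$. For $l=L,\dots,2$ and fixed $h$, let
$$R^{(l)}(h)=\mathbb E\big[v(g,h)\tilde g\tilde g^\top\big],\qquad\beta^{(l)}(h)=\mathbb E\big[v(g,h)\tilde gg^\top\big](Q^{(l)})^{-1},$$
with expectations over layer $l$. Given $(z,p,\tilde z)$ in layer $l-1$, evaluate these at $h^{(l-1)}$ and draw
$$\tilde p^{(l-1)}\sim\mathcal N\big(\beta p^{(l-1)},\;R-\beta Q^{(l)}\beta^\top\big).\tag{4}$$
Lemma 2 shows that these laws are well defined.

**Theorem 2 (NTK of SNIP).** *As $n\to\infty$, $\mathbb P(r_n\in\mathcal R)\to1$ and $\Theta_n-\Theta^{\rm SNIP}_{r_n}\to0$ in probability, where*
$$\Theta^{\rm SNIP}_r(x,x')=\frac{\langle x,x'\rangle}{d}\,\mathbb E\,\tilde g^{(1)}_x\tilde g^{(1)}_{x'}+\sum_{l=2}^L\mathbb E\Big[m(g^{(l)},h^{(l-1)})\,\tilde g^{(l)}_x\tilde g^{(l)}_{x'}\,\tilde h^{(l-1)}_x\tilde h^{(l-1)}_{x'}\Big]+\mathbb E\,\tilde h^{(L)}_x\tilde h^{(L)}_{x'}.$$

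**Remark 3.** The functions $m$ and $v$ act as mask and variance graphons, with the dense signals as positions. The means in (3) and (4) are new. They record that a neuron's position was computed from the weights it still uses. The kernel depends on $r$ only through the line it spans, so it is deterministic when $B=1$.

**Corollary 2.** *Take ReLU, $L=2$, $d=B=1$, $x_1=1$ and $0<\rho<1/4$. Let $\Theta_n'$ be the NTK of the SNIP network after all its weights are multiplied by independent uniform signs. Then $\Theta_n(1,1)$ and $\Theta_n'(1,1)$ converge in probability to constants satisfying $\Theta>2\Theta'>0$.*

The two networks have identical masks and identical weight magnitudes, so no function of these data gives the kernel of both. Appendix B proves Theorem 2 and Corollary 2.

## 6 Conclusion

When pruning ignores signs, a mask graphon and a variance graphon determine the NTK, and we have bounded the finite-width error with optimal exponents for fixed masks. For SNIP, one must also track the correlation between the pruned and dense signals. Equations (3) and (4) do this exactly.

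## 7 Limitations and future research directions

**Rates.** Theorem 2 has no rate, and we do not know whether the ReLU exponent in Corollary 1 is optimal.

**Scope.** The results concern initialisation at fixed depth and input dimension. Theorem 2 also fixes the batch size and leaves the outer layers dense. Growing batches and signed scores such as GraSP are not covered.

## References

[1] H. Pham, T.-A. Ta, T. Jacobs, R. Burkholz, L. Tran-Thanh. The Graphon Limit Hypothesis: Understanding neural network pruning via infinite width analysis. NeurIPS 2025. arXiv:2510.17515.

[2] H. Pham, T.-A. Ta, L. Tran-Thanh. Pruning at initialisation through the lens of graphon limit: Convergence, expressivity, and generalisation. ICML 2026. arXiv:2602.06675.

[3] H. Yang, Z. Wang. On the neural tangent kernel analysis of randomly pruned neural networks. AISTATS 2023.

[4] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.

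[5] S. Arora et al. On exact computation with an infinitely wide neural net. NeurIPS 2019.

[6] N. Lee, T. Ajanthan, P. Torr. SNIP: Single-shot network pruning based on connection sensitivity. ICLR 2019.

[7] H. Tanaka, D. Kunin, D. Yamins, S. Ganguli. Pruning neural networks without any data by iteratively conserving synaptic flow. NeurIPS 2020.

[8] S. Hayou, J.-F. Ton, A. Doucet, Y. W. Teh. Robust pruning at initialization. ICLR 2021.

[9] E. Koyuncu. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337.

[10] G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.

[11] E. Golikov, G. Yang. Non-Gaussian tensor programs. NeurIPS 2022.

[12] W. Hachem. Approximate message passing for sparse matrices with application to the equilibria of large ecological Lotka–Volterra systems. arXiv:2302.09847.

[13] A. Basteri, D. Trevisan. Quantitative Gaussian approximation of randomly initialized deep neural networks. Machine Learning, 2024.

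[14] L. Celli. Wide neural networks with general weights: Convergence rate and explicit dependence on the hyper-parameters. arXiv:2601.21539.

[15] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[16] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[17] M. J. Feldman. Spectral properties of elementwise-transformed spiked matrices. arXiv:2311.02040.

[18] A. Guionnet, J. Ko, F. Krzakala, P. Mergny, L. Zdeborová. Spectral phase transitions in non-linear Wigner spiked models. arXiv:2310.14055.

[19] L. Lovász, B. Szegedy. Limits of dense graph sequences. J. Combin. Theory B, 2006.

[20] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.

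[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[22] A. Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. Probab. Theory Related Fields 74, 1987.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Details on the Graphon NTK at finite width

In this appendix, $X\prec a$ means $\|X\|_{L^k}\le C(kK)^Ca$ for all $k\ge2$, uniformly in the neuron indices. This relation respects products and averages. A maximum over $N$ indices costs a factor $(\log N)^C$. Put $\epsilon_0=(\log n)^C/\sqrt n$ and $\epsilon=\epsilon_0+\sqrt{\delta_V}$.

### A.1 Probabilistic tools

We use three published results.

- **Hanson–Wright [20].** If $\omega$ has independent, centred, uniformly sub-Gaussian coordinates, then
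$$\mathbb P(|\omega^\top A\omega-\mathbb E\,\omega^\top A\omega|>t)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\;t/\|A\|\}\big).$$
In particular, the deviation has $L^k$ norm at most $Ck\|A\|_F$.
- **Rosenthal [21].** Independent centred variables satisfy
$$\Big\|\sum_j\xi_j\Big\|_{L^k}\le Ck\Big[\Big(\sum_j\mathbb E|\xi_j|^2\Big)^{1/2}+\big\|\max_j|\xi_j|\big\|_{L^k}\Big].$$
- **Zaitsev [22, Theorem 1.1], in coupling form.** Let $\omega_j$ be independent copies of a noise variable, and let $c_j\in\mathbb R^{\mathcal X}$ be fixed with $|c_j|\le\eta$. For each $\lambda>0$, one can couple $\sum_j\omega_jc_j$ with $\zeta\sim\mathcal N(0,\sum_jc_jc_j^\top)$ so that $\mathbb P(|\sum_j\omega_jc_j-\zeta|>\lambda)\le Ce^{-\lambda/(C\eta)}$. The Bernstein condition of that theorem holds here with parameter $C\eta$.

Let $\mathfrak b(A,A')$ be the 2-Wasserstein distance between $\mathcal N(0,A)$ and $\mathcal N(0,A')$. Replacing a coupling by the centred Gaussian coupling with the same second moments gives
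$$\mathfrak b(\mathbb EXX^\top,\mathbb EYY^\top)^2\le\mathbb E|X-Y|^2,\qquad\mathfrak b\Big(\int A\,d\mu,\int A'd\mu\Big)^2\le\int\mathfrak b(A,A')^2d\mu\tag{5}$$
for finite measures $\mu$. We also have
$$\mathfrak b(A,A')\le\|A^{1/2}-A'^{1/2}\|_F\le\min\big\{\|A-A'\|_{\rm tr}^{1/2},\;\|(A-A')A'^{-1/2}\|_F\big\}.\tag{6}$$
The first bound in the minimum is the Powers–Størmer inequality. For the second, let $A'$ be invertible and use eigenbases of $A$ on the left and $A'$ on the right. Each entry of $A^{1/2}-A'^{1/2}$ is then the corresponding entry of $A-A'$ divided by $\sqrt\lambda+\sqrt{\lambda'}$.

**Lemma 1.** *Let $X_1,\dots,X_N\in\mathbb R^{\mathcal X}$, $N\ge3$, be independent with sub-Gaussian norms at most $\eta_0$. Then $A=\sum_jX_jX_j^\top$ satisfies $\|\mathfrak b(A,\mathbb EA)\|_{L^k}\le Ck^2\eta_0\log N$.*

*Proof.* Put $\eta=\eta_0\log N$ and $Y_j=(\mathbb EA+\eta^2I)^{-1/2}X_j$. Adding $\eta^2I$ to both matrices changes their distance by at most $C\eta$. By (6),
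$$\mathfrak b(A,\mathbb EA)\le C\eta+\Big\|\sum_j(X_jY_j^\top-\mathbb EX_jY_j^\top)\Big\|_F.$$
We have $|Y_j|\le|X_j|/\eta$ and $\sum_j\mathbb E|Y_j|^2\le|\mathcal X|$. Hence
$$\sum_j\mathbb E|X_j|^2|Y_j|^2\le|\mathcal X|\eta^2+\eta^{-2}\sum_j\mathbb E|X_j|^4\mathbf 1\{|X_j|>\eta\}\le C\eta^2.$$
Also $\|\max_j|X_j||Y_j|\|_{L^k}\le Ck\eta$. Rosenthal's inequality finishes the proof. ∎

### A.2 Forward propagation: covariance structure

Regard $z_i^{(l)}$ and $h_i^{(l)}$ as vectors indexed by $\mathcal X$, and let $\mathcal F_l$ be generated by the first $l$ layers. Given $\mathcal F_{l-1}$, the $z^{(l)}_i$ are independent. Their sub-Gaussian norms are at most $C(Kn_{l-1}^{-1}\sum_j|h_j^{(l-1)}|^2)^{1/2}$. By induction, this bound and all signals are $\prec1$. So are the matrices in (1).

Let $\hat\Lambda^{(l)}_i$, $\hat\Sigma^{(l)}_i$ and $\hat D^{(l)}_i$ be the second-moment matrices of $z^{(l)}_i$, $h^{(l)}_i$ and $\sigma'(z^{(l)}_i)$ given $\mathcal F_{l-1}$. For $u$ in the cell of neuron $i$, put $b_l(u)=\mathfrak b(\hat\Lambda^{(l)}_i,\Lambda^{(l)}(u))$.

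**Coupling.** For $l\ge2$, apply Zaitsev's theorem conditionally, with
$$\eta=\sqrt{K/n_{l-1}}\,\max_j|h_j^{(l-1)}|,\qquad\lambda=\eta\log^2n\prec\epsilon_0.$$
It couples $z_i^{(l)}$ with $\hat\zeta\sim\mathcal N(0,\hat\Lambda^{(l)}_i)$ to within $\lambda$, outside an event of probability $Cn^{-10}$. Couple $\hat\zeta$ with the vector $\zeta$ of (1), jointly Gaussian and at $L^2$ distance $b_l(u)$. By Cauchy–Schwarz on the exceptional event, the conditional $L^2$ distance from $z_i^{(l)}$ to $\zeta$ is at most $b_l(u)+e_i$, where $e_i\prec\epsilon_0$. Thus (5) gives
$$\mathfrak b(\hat\Sigma^{(l)}_i,\Sigma^{(l)}(u))\le C(b_l(u)+e_i).\tag{7}$$

For $l=1$ with Gaussian noise, the same holds with $\hat\zeta=z^{(1)}_i$. If instead $\mathcal V^{(1)}=V^{(1)}$, the three hatted matrices equal their counterparts in (1), and all first-layer estimates below are trivial.

**Induction.** We claim that
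$$\|b_l\|_{L^2(du)}\prec\epsilon.\tag{8}$$
We use the standard inequality
$$\Big\|\int U(\cdot,u')\phi(u')\,du'\Big\|_{L^1}\le4\|U\|_\square\|\phi\|_\infty.\tag{9}$$
For $l=1$, (8) follows from (6) and (9). For the inductive step, pass through the matrices
$$\hat\Lambda^{(l+1)}_i=\frac1{n_l}\sum_jV_{ij}h_jh_j^\top,\qquad\int V\hat\Sigma^{(l)},\qquad\int V\Sigma^{(l)},\qquad\int\mathcal V\,\Sigma^{(l)}.$$
The first consecutive distance is $\prec\epsilon_0$ by Lemma 1, applied given $\mathcal F_{l-1}$. The second is $\prec\epsilon$ by (5), (7) and the induction hypothesis. The square of the third has integral $\prec\delta_V$ by (6) and (9). This proves (8).

Since $\|A-A'\|_F\le\mathfrak b(A,A')(\sqrt{\operatorname{tr}A}+\sqrt{\operatorname{tr}A'})$, we also obtain
$$\|\hat\Sigma^{(l)}-\Sigma^{(l)}\|_{L^1(du)}\prec\epsilon.\tag{10}$$

### A.3 Kernel convergence (proof of Theorem 1(a) and (c))

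**Tangent recursion.** Fix $x,x'$. Let $\mathbf T^{(l)}_{ii'}$ be the mask-weighted inner product of the parameter gradients of $z^{(l)}_i(x)$ and $z^{(l)}_{i'}(x')$. Then $\mathbf T^{(L+1)}=\Theta_n(x,x')$. With $\mathbf T^{(0)}=0$, the chain rule gives
$$\mathbf T^{(l)}_{ii'}=\frac{\mathbf 1_{i=i'}}{n_{l-1}}\sum_jM_{ij}h_j(x)h_j(x')+\frac1{n_{l-1}}\sum_{j,j'}W_{ij}W_{i'j'}\,\sigma'(z_j(x))\,\mathbf T^{(l-1)}_{jj'}\,\sigma'(z_{j'}(x')).$$

The last sum is a quadratic form in layer $l$ with $\mathcal F_{l-1}$-measurable coefficients. Suppose that $\mathbf T^{(l-1)}_{jj'}\prec\mathbf 1_{j=j'}+n^{-1/2}$. Then $\|\mathbf T^{(l-1)}\|_F/n_{l-1}\prec n^{-1/2}$. By Hanson–Wright, the form differs from its conditional mean by $\prec n^{-1/2}$. That mean is zero for $i\ne i'$, so the hypothesis propagates.

Collect the diagonal entries for all $x,x'$ in a matrix $t_i^{(l)}$. We have shown that
$$t^{(l+1)}_i-\frac1{n_l}\sum_j\Big[M_{ij}h_jh_j^\top+V_{ij}\big(\sigma'(z_j)\sigma'(z_j)^\top\big)\odot t^{(l)}_j\Big]\prec n^{-1/2}.$$

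Write the sum as an integral and make four replacements, measuring errors in $L^1(du)$.

1. Replace $t^{(l)}$ by $T^{(l)}$. This costs at most $CK\|t^{(l)}-T^{(l)}\|_{L^1}$.
2. Replace the outer products by $\hat\Sigma_j^{(l)}$ and $\hat D_j^{(l)}$. The summands are independent given $\mathcal F_{l-1}$, so this costs $\prec\epsilon_0$.
3. Replace these by $\Sigma^{(l)}$ and $\dot\Sigma^{(l)}$. This costs the error in (10) plus $K\Delta_l$, where $\Delta_l=\|(\hat D^{(l)}-\dot\Sigma^{(l)})\odot T^{(l)}\|_{L^1}$.
4. Replace $M,V$ by $\mathcal W,\mathcal V$. By (9), this costs $\prec\delta_M+\delta_V\prec\delta_M+\sqrt{\delta_V}$.

The result is $T^{(l+1)}$. Since $\|t^{(1)}-T^{(1)}\|_{L^1}\prec\delta_M$, it remains to bound $\Delta_l$.

**Lipschitz derivative.** The coupling in A.2 and (8) give $\Delta_l\prec\epsilon$ directly.

**ReLU.** By symmetry, $\Sigma^{(l)}_{xx}=\Lambda^{(l)}_{xx}/2$. Induction in (1), using $\mathcal W\le\kappa^2\mathcal V$, therefore gives $T^{(l)}_{xx}\le C\kappa^2\Lambda^{(l)}_{xx}$. The matrix $T^{(l)}$ is positive semidefinite and $\prec1$, so
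$$|T^{(l)}_{xx'}|\le CK^C\kappa\min\big(\Lambda^{(l)}_{xx},\Lambda^{(l)}_{x'x'}\big)^{1/2}.\tag{11}$$

Centred jointly Gaussian scalars satisfy $\mathbb P(|X|\le|Y|)\le C\|Y\|_{L^2}/\|X\|_{L^2}$. To see this, assume that the ratio is at most $1/2$ and write $Y=cX+Y^\perp$, with $|c|\le1/2$ and $Y^\perp$ independent of $X$. The event implies $|X|\le2|Y^\perp|$, and the density bound for $X$ applies.

Under the coupling in A.2, it follows that
$$\mathbb P\big(\sigma'(z_i(x))\ne\sigma'(\zeta_x)\mid\mathcal F_{l-1}\big)\le Cn^{-10}+C\,\frac{\lambda+b_l(u)}{\Lambda^{(l)}(u)_{xx}^{1/2}}.$$
Multiplication by (11) cancels the denominator, and positions of zero variance contribute nothing. Thus $\Delta_l\prec\kappa\epsilon$, which proves (a).

**General Lipschitz activation.** Under either hypothesis of (c), $\Lambda^{(l)}(u)_{xx}=0$ implies $T^{(l)}(u)_{xx}=0$ almost everywhere. This is vacuous under the second hypothesis. Under the first, $\Sigma^{(l-1)}_{xx}$ vanishes wherever $\mathcal V^{(l)}(u,\cdot)>0$. For $l\ge2$, so does $\Lambda^{(l-1)}_{xx}$, because $\sigma$ is continuous and not identically zero. The implication follows by induction in (1).

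With Gaussian noise, $\hat D=\Psi(\hat\Lambda)$ and $\dot\Sigma=\Psi(\Lambda)$, where $\Psi(A)=\mathbb E_{\zeta\sim\mathcal N(0,A)}\sigma'(\zeta)\sigma'(\zeta)^\top$. The entry $\Psi(A)_{xx'}$ is continuous wherever $A_{xx},A_{x'x'}>0$. Indeed, bounded continuous functions approximate $\sigma'$ in Gaussian $L^2$, uniformly over variances in a compact subset of $(0,\infty)$.

Now (8) and bounded convergence give $\Delta_l\to0$ in probability. This proves (c). ∎

### A.4 Optimality (proof of Theorem 1(b))

For a dense ReLU network with $L=d=1$, both cut errors vanish. The value $\Theta_n(1,1)$ is an average of $n$ non-constant i.i.d. variables, so its $L^2$ error is at least $c/\sqrt n$.

For the other exponent, take $L=d=2$, $x=(1,1)$ and $x'=(1,-1)$. In the binary system $\mathcal W_t$, a fraction $t$ of the first-layer neurons read only coordinate 2 and the others read only coordinate 1. Later layers are dense. The cut distance from $\mathcal W_t$ to $\mathcal W_0$ is at most $t$.

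By (1), the second-layer variances equal $1/4$, their correlation is $1-t$, and $T^{(2)}_{xx'}=(1-t)/2$. Hence
$$\Theta[\mathcal W_t,\mathcal W_t](x,x')\le\frac18+\frac{\pi-\arccos(1-t)}{4\pi}\le\frac38-\frac{\sqrt{2t}}{4\pi}.$$
The value at $t=0$ is $3/8$. For rational $t$, take masks equal to $\mathcal W_t$ and let $n\to\infty$. By (a), the limiting error relative to $\mathcal W_0$ is at least $\sqrt{2t}/(4\pi)$. ∎

### A.5 Proof of Corollary 1 and of (2)

Condition on $|W|$ and $M$. Theorem 1 applies with sign noise, $\mathcal V=V=M\odot W\odot W$ and $K=\tilde O(1)$. If $\sigma'$ is Lipschitz, take $\mathcal W=M$.

For ReLU, take $\mathcal W_{ij}=M_{ij}\mathbf 1\{|W_{ij}|\ge n^{-1/4}\}$ and $\kappa=n^{1/4}$. Then $\mathbb E\delta_M=O(n^{-1/4})$. By (1) and (9), replacing $\mathcal W$ with $M$ changes the kernel by at most $CK^C\delta_M$. Markov's inequality proves the corollary.

For (2), the arrays $M$ and $M\odot W\odot W$ of Magnitude Pruning have i.i.d. entries. Bernstein's inequality and a union bound over rectangles put them within $\tilde O(n^{-1/2})$ of $\rho$ and $v_\rho\ge\rho$ in cut norm. Apply Theorem 1 with $\kappa=1$ and Gaussian noise in the outer layers. Random Pruning is handled in the same way, with $V=M$.

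Finally, for positive constant graphons, homogeneity of ReLU gives
$$\Theta[\mathcal V,\mathcal W]=\sum_l\mathcal W^{(l)}\Big(\prod_{l'\ne l}\mathcal V^{(l')}\Big)\Theta_l,$$
which yields (2). ∎

## B Details on the neural tangent kernel of SNIP

We write each weight matrix as a fresh Gaussian matrix plus a small low-rank term, and linearise the pruning operation in that term. A sign symmetry of the dense gradients then lets us analyse both passes.

### B.1 Non-degeneracy

**Lemma 2.** *Let $r\in\mathcal R$.*

1. *The matrices $\Lambda^{(2)},\dots,\Lambda^{(L+1)}$ and $Q^{(2)},\dots,Q^{(L)}$ are positive definite.*
2. *The functions $S,\alpha,R,\beta$ are bounded and continuous, and $S,\alpha$ are even. The covariances in (3) and (4) are positive semidefinite.*
3. *For ReLU, the conditional variances in (3) are positive whenever $g^{(l)}\ne0$.*

*Proof.* (1) Let $z$ be a centred Gaussian vector with positive variances and correlation matrix $C$, where $|C_{aa'}|<1$ for $a\ne a'$. For $\phi\in\{\sigma,\sigma'\}$, Hermite expansion gives
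$$\mathbb E\phi(z)\phi(z)^\top=\sum_kD_kC^{\odot k}D_k$$
with diagonal $D_k$. Since $\phi$ is not a polynomial, each diagonal entry of $D_k$ is nonzero for infinitely many $k$. Since $C^{\odot k}\to I$, the sum is positive definite. Apply this upwards from $z^{(1)}$, and then apply the Schur product theorem downwards for $Q^{(l)}$.

(2) Boundedness, continuity and evenness are inherited from $v$. Moreover,
$$S-\alpha\Lambda\alpha^\top=\mathbb E\big[v\,(\tilde h-\alpha h)(\tilde h-\alpha h)^\top+(1-v)(\alpha h)(\alpha h)^\top\big].$$
The same identity holds for (4).

(3) Since $v<1$, this identity shows that a zero conditional variance forces $S_{xx}=0$. It therefore suffices to prove $S^{(l)}(g)_{xx}>0$ for $g\ne0$.

For $l=2$, failure would make $\xi\mapsto\sum_ar_ag_a\sigma(\langle\xi,x_a\rangle)$ vanish on the half-space $\langle\xi,x\rangle>0$. Any nonzero term with $x_a\ne x$ has a kink in that half-space which no other term cancels. If there is no such term, the function is a nonzero multiple of $\sigma(\langle\xi,x\rangle)$. Both cases give a contradiction.

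For $l\ge3$, the vector $z^{(l-1)}$ has a positive density. Almost surely on the positive orthant, $v(g,h^{(l-1)})>0$ and $g^{(l-1)}\ne0$. By induction, $\tilde h_x^{(l-1)}>0$ there with positive probability. ∎

### B.2 Two uniform estimates

We use the following consequence of the matrix Bernstein inequality [23]. An $n\times n$ matrix with independent centred entries, bounded by $b$ and with variances at most $s^2$, has norm $\tilde O(s\sqrt n+b)$.

Let $F(w,t)=w\mathbf 1\{|w|t>1\}$, applied entrywise to matrices.

**Lemma 3 (Linearisation).** *Let $X$ be an $n\times n$ standard Gaussian matrix, and let $t^\circ$ be a fixed array with entries in $[0,(\log n)^c]$. Let $\mathcal E$ be a fixed set of pairs $(E,t)$ satisfying*
$$t_{ij}\ge0,\qquad |E_{ij}|,\;|t_{ij}-t^\circ_{ij}|\le n^{-1/2}(\log n)^c.$$
*Suppose that $\mathcal E$ has an entrywise $n^{-10}$-net of size at most $e^{cn\log n}$. Then, uniformly over $\mathcal E$,*
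$$\|F(X+E,t)-F(X,t^\circ)-v(t^\circ)\odot E\|=\tilde O(n^{3/8}),$$
*and the two masks differ in $\tilde O(n^{3/2})$ entries.*

*Proof.* Call the difference $D$, and work on the event $\max|X_{ij}|\le\log n$. Gaussian decay gives
$$\mathbb P\big(\big||\gamma+e|t-1\big|\le\eta\big)\le C\eta\qquad(|e|\le1,\ t\ge0,\ \eta\le1/2).\tag{12}$$

*Large coordinates.* For a deterministic $\eta=\tilde O(n^{-1/2})$, the masks can differ only where $I_{ij}=\mathbf 1\{||X_{ij}|t^\circ_{ij}-1|\le\eta\}$ equals one. The entries of $I$ are independent with means $\tilde O(n^{-1/2})$. This proves the second assertion and gives $\|I-\mathbb EI\|=\tilde O(n^{1/4})$.

We have $|D_{ij}|\le\tilde O(n^{-1/2})+\tilde O(1)I_{ij}$. Every submatrix of $D$ with at most $n^{3/4}$ rows, or at most $n^{3/4}$ columns, therefore has norm $\tilde O(n^{3/8})$. A unit vector has at most $n^{3/4}$ coordinates of size above $n^{-3/8}$. It remains to bound $u^\top Du'$ for vectors in the unit ball with all coordinates of size at most $n^{-3/8}$.

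*Small coordinates.* Let $\psi(e,t)=\mathbb EF(\gamma+e,t)$. Differentiating the Gaussian density gives
$$\psi(0,t)=0,\qquad\partial_e\psi(0,t)=v(t),\qquad|\partial_e^2\psi|\le C.$$
Since $v$ is Lipschitz, $\mathbb ED_{ij}=\tilde O(n^{-1})$. Truncation at $|X_{ij}|\le\log n$ preserves this estimate.

For fixed $(u,u',E,t)$, the truncated sum $u^\top Du'$ has mean $\tilde O(1)$, variance $\tilde O(n^{-1/2})$, and independent terms of size $\tilde O(n^{-3/4})$. By Bernstein's inequality, its size exceeds $n^{3/8}$ with probability at most $\exp(-n^{9/8}/(\log n)^C)$. This allows a union bound over $n^{-10}$-nets for $(u,u',E,t)$.

*Leaving the net.* Moving away from a net point $(E,t)$ can change the mask only where $||X_{ij}+E_{ij}|t_{ij}-1|\le n^{-9}$. By (12), there are $C_1n$ or more such entries with probability at most $(Cn^{-7})^{C_1n}$. For large $C_1$, this also survives the union bound. These entries contribute $\tilde O(n\cdot n^{-3/4})$ to $u^\top Du'$. All other rounding errors are $o(1)$. ∎

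**Lemma 4 (Off-diagonal terms).** *Let $\omega$ be an $n\times n$ matrix of independent uniform signs. Let $a,a'$ be fixed arrays with entries bounded by $(\log n)^c$. Let $\mathcal C$ be a fixed set of at most $e^{cn}$ matrices of norm at most $(\log n)^c$. Then*
$$\sup_{D\in\operatorname{conv}\mathcal C}\ \frac1n\sum_j\Big|\frac1n\sum_{i\ne i'}a_{ij}a'_{i'j}\,\omega_{ij}\omega_{i'j}D_{ii'}\Big|=\tilde O(n^{-1/2}).$$

*Proof.* By convexity, it suffices to take $D\in\mathcal C$. Write the absolute values as a maximum over $2^n$ choices of signs. Each choice gives a centred quadratic form in $n^2$ variables. Its matrix is block diagonal with operator norm $\tilde O(n^{-2})$, and hence Frobenius norm $\tilde O(n^{-1})$. Apply Hanson–Wright at level $n^{-1/2}(\log n)^C$ and take a union bound over the $2^ne^{cn}$ forms. ∎

### B.3 Decoupling the masks from the weights

**Fixing the dense forward pass.** Let $Z^{(l)},H^{(l)},P^{(l)},G^{(l)}$ be the matrices whose rows are the dense signals, with $Z^{(L+1)}=(f(x_a))_a$. For $l\ge2$, the rows of $Z^{(l)}$ are i.i.d. Gaussian given the earlier layers. Thus the following hold, in probability.

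- The empirical row laws of $W^{(1)},Z^{(2)},\dots,Z^{(L)}$ converge to their Gaussian limits in 2-Wasserstein distance.
- All entries of these matrices and of $Z^{(L+1)}$ have size at most $\log n$.

By Lemma 2 and $\ell_a''>0$, the vector $r_n$ converges in law to a vector with a density. It therefore lies in a compact subset of $\mathcal R$ with probability arbitrarily close to one.

From now on, condition on a deterministic sequence of forward passes with the two properties above. Treat $r_n$ as an arbitrary sequence tending to $r\in\mathcal R$. We shall prove that $\Theta_n\to\Theta_r^{\rm SNIP}$ in conditional probability.

This suffices for Theorem 2. Since the sequence $r_n$ is arbitrary, a diagonal argument makes the limit continuous in $r$ and the convergence uniform on compact subsets of $\mathcal R$. The conditioning is then removed by passing to subsequences along which the two properties hold almost surely.

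When layer $l$ is understood, $i$ indexes layer $l$ and $j$ indexes layer $l-1$. We abbreviate $Z=Z^{(l)}$, $G=G^{(l)}$, $H=H^{(l-1)}$ and $P=P^{(l-1)}$. All limits below are in probability.

**First conditioning.** Gaussian conditioning gives, for $2\le l\le L+1$,
$$W=W^\circ+n^{-1/2}UH^\top,\qquad U=(Z-n^{-1/2}W^\circ H)\Lambda_n^{-1},\qquad\Lambda_n=H^\top H/n.$$
The matrices $W^\circ$ are independent and standard Gaussian, and $U$ has entries $\tilde O(1)$.

Run an auxiliary backward pass through these matrices. With $w^\circ=W^{\circ(L+1)\top}$, set
$$P^{\circ(L)}=w^\circ\mathbf 1^\top,\qquad G^{\circ(l)}=\sigma'(Z^{(l)})\odot P^{\circ(l)},\qquad P^{\circ(l-1)}=n^{-1/2}W^{\circ(l)\top}G^{\circ(l)}.$$
Given the layers above, the rows of $P^\circ$ are i.i.d. $\mathcal N(0,Q_n)$, where $Q_n=G^{\circ\top}G^\circ/n$. By downward induction, these signals are $\tilde O(1)$ and $Q_n\to Q^{(l)}$. The empirical law of $(z_i,p_i^\circ,g_i^\circ)$ converges in 2-Wasserstein distance to that of $(z,p,g)$.

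Negating a row of $G^\circ$ does not change $Q_n$. The joint law of all the matrices $P^\circ$ is therefore invariant under negating any of their rows. We may write
$$p_i^{\circ(l)}=\varepsilon_i^{(l)}\bar p_i^{(l)},$$
where the signs $\varepsilon$ are i.i.d., uniform and independent of $\bar p$.

**Second conditioning.** Conditioning on all the matrices $P^\circ$ gives, for $2\le l\le L$,
$$W^\circ=X+n^{-1/2}G^\circ Y^\top,\qquad Y=(P^\circ-n^{-1/2}X^\top G^\circ)Q_n^{-1}.$$
The matrices $X^{(l)}$ are independent standard Gaussian matrices, independent of $(\bar p,\varepsilon)$. The entries of $Y$ are $\tilde O(1)$.

Let $\mathcal G$ be generated by $\bar p$ and the matrices $X$, and write $\bar{\mathbb E}$ for expectation over $\varepsilon$. Call a vector *sign-linear* if it equals $J\varepsilon$, where $J$ is $\mathcal G$-measurable and $\|J\|=\tilde O(1)$. The columns of $P^\circ$, $G^\circ$ and $Y$ are sign-linear.

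Let $a,a'$ be sign-linear, and let $\phi$ be $\mathcal G$-measurable with entries $\tilde O(1)$. Hoeffding's inequality and Hanson–Wright give
$$\frac1n\sum_i\phi_ia_i=\tilde O(n^{-1/2}),\qquad\frac1n\sum_i\phi_i\big(a_ia_i'-\bar{\mathbb E}a_ia_i'\big)=\tilde O(n^{-1/2}).\tag{13}$$
These bounds hold simultaneously for polynomially many $\phi$.

**Comparing the gradients.** We claim that $P-P^\circ$ has entries $\tilde O(n^{-1/2})$ in every layer. At the top, $P^{(L)}-P^{\circ(L)}=H^{(L)}c_L$ for a $B\times B$ matrix $c_L=\tilde O(n^{-1/2})$. Below it,
$$P-P^\circ=n^{-1/2}W^{\circ\top}(G-G^\circ)+Hc_{l-1},\qquad c_{l-1}=U^\top G/n.$$
By (13),
$$U^\top G^\circ/n=\Lambda_n^{-1}(Z^\top G^\circ-H^\top P^\circ)/n=\tilde O(n^{-1/2}).$$
The claim for layer $l$ thus gives $c_{l-1}=\tilde O(n^{-1/2})$.

Unroll the recursion one column at a time. Each $c_{l'}$ is multiplied by a product of independent matrices $n^{-1/2}W^{\circ\top}$, fixed bounded diagonal matrices, and the fixed matrix $H^{(l')}$. This product either is $H^{(l')}$ itself or has conditionally Gaussian entries of variance $O_{\mathbb P}(1)$. Its entries are therefore $\tilde O(1)$, which proves the claim for layer $l-1$.

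**Comparing the thresholds.** Put $s^\circ_{ij}=|\langle r_n,g_i^\circ\odot h_j\rangle|$. Each true score equals $|X_{ij}|s^\circ_{ij}+\tilde O(n^{-1/2})$, so the order statistics of the two arrays differ by $\tilde O(n^{-1/2})$.

Let $N_n(u)$ be the average of $m(s^\circ_{ij}/u)$ over $l,i,j$. This function and its derivative converge locally uniformly on $(0,\infty)$, and the limiting derivative is strictly negative. Hence the solution $\tau^\circ$ of $N_n(\tau^\circ)=\rho$ tends to $\tau$.

Given $\bar p$, the fraction of the values $|X_{ij}|s^\circ_{ij}$ above $u$ is $N_n(u)+\tilde O(n^{-1})$ by Hoeffding's inequality. Taking $u=\tau^\circ\pm n^{-1/2}$ shows that $\tau_n=\tau^\circ+\tilde O(n^{-1/2})$.

**Linearising the pruned matrices.** Define
$$t^\circ=s^\circ/\tau^\circ,\qquad M^\circ_{ij}=\mathbf 1\{|X_{ij}|t_{ij}^\circ>1\},\qquad v^\circ=v(t^\circ),\qquad U_0=(Z-n^{-1/2}XH)\Lambda_n^{-1}.$$
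All four are $\mathcal G$-measurable. By (13), $U-U_0=-G^\circ(Y^\top H/n)\Lambda_n^{-1}$ has entries $\tilde O(n^{-1/2})$.

The true pruned matrix is $F(X+E,t)$, where
$$E=n^{-1/2}(UH^\top+G^\circ Y^\top),\qquad t_{ij}=|\langle r_n,g_i\odot h_j\rangle|/\tau_n.$$
Given $(\bar p,\varepsilon)$, this pair is a function of the $O(n)$ real parameters $(U,Y,G,1/\tau_n)$. The parameters and the Lipschitz constant of this function are $\tilde O(1)$. With high probability, $(E,t)$ therefore belongs to a fixed family as in Lemma 3.

It follows that $A=n^{-1/2}M\odot W$ satisfies
$$\Big\|A-n^{-1/2}M^\circ\odot X-n^{-1}v^\circ\odot\big(U_0H^\top+G^\circ Y^\top\big)\Big\|\to0.\tag{14}$$
Conditioning on $\bar p$ and $|X|$, the contraction principle gives $\mathbb E\|M^\circ\odot X\|\le\mathbb E\|X\|\le2\sqrt n$. The last matrix in (14) has Frobenius norm $O_{\mathbb P}(1)$. Using also the second assertion of Lemma 3 and matrix Bernstein, we obtain
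$$\|A\|=O_{\mathbb P}(1),\qquad\|M-m(t^\circ)\|=\tilde O(n^{3/4}).\tag{15}$$

### B.4 Forward propagation

Write $a\simeq a'$ if $n^{-1}\sum_i|a_i-a_i'|^2\to0$. Call an array $c$ *negligible* if $\max_i|c_i|=O_{\mathbb P}(1)$ and $n^{-1}\sum_i|c_i|\to0$. If $c$ is negligible and the empirical laws of $|a_i|^2$ are uniformly integrable in probability, then $(c_ia_i)_i\simeq0$.

Define $y^{(1)}_i=\tilde z^{(1)}_i$ and, for $l\ge2$,
$$y^{(l)}_i=\alpha(g_i^\circ)z_i+\frac1{\sqrt n}\sum_jX_{ij}\Big(M^\circ_{ij}\,\sigma(y_j^{(l-1)})-\alpha(g_i^\circ)h_j\Big).\tag{16}$$
Because $\alpha$ is even, $y$ is $\mathcal G$-measurable. Its entries are $\tilde O(1)$ by conditional sub-Gaussianity.

We prove by induction that $\tilde z\simeq y$, and that the empirical law of $(z_i,p_i^\circ,g_i^\circ,y_i)$ converges in 2-Wasserstein distance to that of $(z,p,g,\tilde z)$. In the first layer this is the law of large numbers.

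**The empirical law.** Condition on $(\bar p,\varepsilon)$ and the earlier matrices $X$. The sums in (16) are independent across $i$ and have independent centred terms.

By induction, the $v^\circ_{ij}$-weighted averages over $j$ of quadratic functions of $(h_j,\sigma(y_j))$ converge to the corresponding expectations. The convergence is uniform for $g_i^\circ$ in compact sets, and the averages are $O_{\mathbb P}(1)$ uniformly in $i$. Since $\mathbb EX_{ij}^2M^\circ_{ij}=v^\circ_{ij}$, the covariance of the sum differs negligibly from
$$S-2\alpha\Lambda\alpha^\top+\alpha\Lambda\alpha^\top.$$
This is the covariance in (3).

Lindeberg's condition holds because the coefficients in the sum are $\tilde O(n^{-1/2})$. The fourth moments of the sums are uniformly $O_{\mathbb P}(1)$. The central limit theorem and Chebyshev's inequality across $i$ now give weak convergence of the empirical law and convergence of its second moments.

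**The true signals.** By (15) and induction, $\tilde z^{(l)}\simeq A\sigma(y^{(l-1)})$. Insert (14). The term containing $Y$ has $i$-th row
$$\Big[\frac1n\sum_jv^\circ_{ij}\sigma(y_j)Y_j^\top\Big]g_i^\circ=\tilde O(n^{-1/2})$$
by (13). The term containing $U_0$ has $i$-th row
$$\Big[\frac1n\sum_jv^\circ_{ij}\sigma(y_j)h_j^\top\Big]\Lambda_n^{-1}\Big(z_i-n^{-1/2}\sum_jX_{ij}h_j\Big).$$
Its matrix coefficient differs negligibly from $\alpha(g_i^\circ)$, and the vectors in the last parentheses have uniformly integrable squares. Comparison with (16) gives $\tilde z^{(l)}\simeq y^{(l)}$.

**The gates.** We need two further facts: $\sigma'(\tilde z_i)-\sigma'(y_i)$ is negligible, and $\sigma'(y_i)$ may be included in the convergence of empirical laws. Both are immediate if $\sigma'$ is continuous. They also hold in the first layer, where $y=\tilde z$ and the limiting coordinates are non-degenerate Gaussians.

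Consider ReLU and $l\ge2$. If $z_i\le0$ coordinatewise, then $g_i=g_i^\circ=0$, so $\tilde z_i=y_i=0$ exactly. Thus both gates are values of the function $(z,y)\mapsto\mathbf 1\{z\not\le0\}\sigma'(y)$. By Lemma 2, this function is continuous almost everywhere under the limiting law. Both facts follow.

### B.5 Backward propagation

Define $q_i^{(L)}=w_i^\circ\mathbf 1$ and $b_i=\sigma'(y_i)\odot q_i$. For $l=L,\dots,2$, set
$$q_j^{(l-1)}=\beta(h_j)p_j^\circ+\nu_j,\qquad\nu_j=\frac1{\sqrt n}\sum_iX_{ij}\big(M^\circ_{ij}b_i-\beta(h_j)g_i^\circ\big).\tag{17}$$
All coordinates of $q$ and $b$ are sign-linear.

**Second moments.** We prove two statements by downward induction. First, for bounded continuous $\phi$,
$$\frac1n\sum_i\phi(g_i^\circ)\,\bar{\mathbb E}\begin{pmatrix}b_i\\ g_i^\circ\end{pmatrix}\begin{pmatrix}b_i\\ g_i^\circ\end{pmatrix}^{\!\top}\to\mathbb E\,\phi(g)\begin{pmatrix}\tilde g\\ g\end{pmatrix}\begin{pmatrix}\tilde g\\ g\end{pmatrix}^{\!\top}.\tag{18}$$
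Second,
$$\frac1n\sum_j\big\|\bar{\mathbb E}\nu_j\nu_j^\top-(R-\beta Q\beta^\top)(h_j)\big\|\to0.\tag{19}$$
In layer $L$, (18) follows from B.4. Assume it holds in layer $l$.

Each entry of $\bar{\mathbb E}\nu_j\nu_j^\top$ is a finite sum of quadratic forms in column $j$ of $X^{(l)}$. The forms involve matrices $JJ'^\top$, where $J,J'$ are the coefficient matrices of coordinates of $b^{(l)}$ or $g^{\circ(l)}$.

Condition on $\bar p$, on $|X^{(l)}|$, and on the other matrices $X$. By (17), $J$ and $J'$ then depend on the signs of $X^{(l)}$ only through the diagonal gate matrices $\sigma'(y)$. Treat the gates in $J$ and $J'$ as separate variables. The product $JJ'^\top$ is affine in each of at most $2L$ such matrices. It therefore lies in the convex hull of the at most $2^{2Ln}$ matrices obtained by setting every gate to $\pm\|\sigma'\|_\infty$. These matrices are fixed under the conditioning and have norm $\tilde O(1)$.

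Lemma 4 now removes the off-diagonal terms. Up to an error whose average over $j$ is $\tilde O(n^{-1/2})$,
$$\bar{\mathbb E}\nu_j\nu_j^\top=\frac1n\sum_iX_{ij}^2\,\bar{\mathbb E}\big(M^\circ_{ij}b_i-\beta(h_j)g_i^\circ\big)\big(M^\circ_{ij}b_i-\beta(h_j)g_i^\circ\big)^\top.$$
By truncation and matrix Bernstein, the matrices $(X_{ij}^2M^\circ_{ij}-v^\circ_{ij})$ and $(X_{ij}^2-1)$ have norm $\tilde O(\sqrt n)$. The conditional moments multiplying them are $\tilde O(1)$. We may thus replace $X_{ij}^2M^\circ_{ij}$ by $v^\circ_{ij}$ and $X_{ij}^2$ by $1$, at the same cost.

By (18) and equicontinuity of $v$ on compact sets, the result differs negligibly from $(R-\beta Q\beta^\top)(h_j)$. This proves (19).

The vector $\nu_j$ involves only signs from layers $l$ and above, whereas $p_j^\circ$ involves a sign from layer $l-1$. Hence
$$\bar{\mathbb E}q_jq_j^\top=\beta p_j^\circ p_j^{\circ\top}\beta^\top+\bar{\mathbb E}\nu_j\nu_j^\top,\qquad\bar{\mathbb E}q_jp_j^{\circ\top}=\beta p_j^\circ p_j^{\circ\top}.$$
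By (19), these match the conditional moments in (4). Together with B.4, they give (18) in layer $l-1$.

The same identities show that the empirical laws of $\bar{\mathbb E}|q_j|^2$ are uniformly integrable in probability. So are those of $|q_j|^2$, because sums of independent signs satisfy $\bar{\mathbb E}|q_j|^4\le3(\bar{\mathbb E}|q_j|^2)^2$.

**The true gradients.** By B.3, $\tilde p^{(L)}\simeq q^{(L)}$. Suppose that $\tilde p^{(l)}\simeq q^{(l)}$. The gate estimate of B.4 and uniform integrability give $\tilde g^{(l)}\simeq b^{(l)}$. By (15),
$$\tilde p^{(l-1)}=A^\top\tilde g^{(l)}\simeq A^\top b^{(l)}.$$

Insert (14). The term containing $U_0$ has $j$-th row $[n^{-1}\sum_iv^\circ_{ij}b_iU_{0,i}^\top]h_j$, which is $\tilde O(n^{-1/2})$ by (13). The term containing $Y$ has $j$-th row
$$\Big[\frac1n\sum_iv^\circ_{ij}b_ig_i^{\circ\top}\Big]Q_n^{-1}\Big(p_j^\circ-n^{-1/2}\sum_iX_{ij}g_i^\circ\Big).$$
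By (13) and (18), its matrix coefficient differs negligibly from $\beta(h_j)$. The vectors in the last parentheses have uniformly integrable squares. Comparison with (17) gives $\tilde p^{(l-1)}\simeq q^{(l-1)}$. Thus $\tilde g\simeq b$ in every layer.

### B.6 Kernel convergence (proof of Theorem 2)

For $2\le l\le L$, layer $l$ contributes
$$\frac1{n^2}\sum_{i,j}M_{ij}\,\tilde g_i(x)\tilde g_i(x')\,\tilde h_j(x)\tilde h_j(x')$$
to $\Theta_n(x,x')$. By B.4, B.5 and Cauchy–Schwarz, we may replace $\tilde g$ by $b$ and $\tilde h$ by $\sigma(y)$. These arrays have entries $\tilde O(1)$, so (15) lets us replace $M$ by $m(t^\circ)$ at a cost of $\tilde O(n^{-1/4})$.

Apply (13) and (18) to the sum over $i$, and then B.4 to the sum over $j$. The limit is the $l$-th term in Theorem 2.

The input and output layers contribute
$$\frac{\langle x,x'\rangle}{dn}\sum_i\tilde g^{(1)}_i(x)\tilde g^{(1)}_i(x')\qquad\text{and}\qquad\frac1n\sum_i\tilde h^{(L)}_i(x)\tilde h^{(L)}_i(x').$$
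The same estimates give their limits. ∎

### B.7 Proof of Corollary 2

Write $h=\sigma(z^{(1)})$, $g=w\mathbf 1\{z^{(2)}>0\}$ and
$$I=\mathbb E\big[v(g,h)(w^2+h^2)+m(g,h)w^2h^2\big]>0.$$

**Randomised signs.** Corollary 1 applies. In (1), the first layer has $\Sigma_j^{(1)}=(z_j^{(1)})^2/2$, $\dot\Sigma^{(1)}_j=1/2$ and $T^{(1)}_j=1$. Moreover, $z_j^{(1)}=h_j$ whenever $M_{ij}=1$. Writing $w_i$ for the output weights, we obtain
$$\Theta_n'(1,1)=\frac1{4n^2}\sum_{i,j}M_{ij}\big(W_{ij}^2h_j^2+w_i^2h_j^2+w_i^2W_{ij}^2\big)+o_{\mathbb P}(1).$$
By B.3, we may replace $(M,W,w)$ by $(M^\circ,X,w^\circ)$. The conditional law of large numbers then gives $\Theta'=I/4$.

**Original signs.** Here $\tilde h^{(1)}=h$ and $\Lambda^{(2)}=1/2$. Thus $S=\mathbb E_h[v(g,h)h^2]$ and $\alpha=2S$.

Condition on $w\ne0$ and $z^{(2)}>0$. By (3), $\tilde z^{(2)}$ is distributed as an $\mathcal N(0,S)$ variable conditioned on a positively correlated Gaussian being positive. Under this conditioning,
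$$\mathbb P(\tilde z^{(2)}>0)>\tfrac12,\qquad\mathbb E\,\sigma(\tilde z^{(2)})^2>\tfrac12S.$$

By (4), $\mathbb E[(\tilde p^{(1)})^2\mid z^{(1)}]=R(h)$, and $R(0)=0$. Theorem 2 therefore gives
$$\Theta=\mathbb E\big[v\,w^2\mathbf 1\{\tilde z^{(2)}>0\}\big]+\mathbb E\big[m\,w^2h^2\mathbf 1\{\tilde z^{(2)}>0\}\big]+\mathbb E\,\sigma(\tilde z^{(2)})^2>\frac I2=2\Theta'.\qquad∎$$
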